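# Sum-of-squares relaxations tolerate little more malicious noise than the Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perceptron learns $\gamma$-margin halfspaces to constant accuracy under malicious noise of rate $\Theta(\gamma)$. Long and Servedio showed that minimizing a convex loss can do no better. We prove an unconditional lower bound with the same exponent for the sum-of-squares hierarchy, which can also reason about which examples are corrupt.

For every $\delta\in(0,1)$ we construct samples on which every halfspace has error $1/2-o(1)$, although the relaxation of degree $\gamma^{-2\delta/3+o(1)}$ cannot rule out a $\gamma$-margin halfspace with noise rate $\gamma^{1-\delta}$. Conversely, degree $O(\gamma^{-2\delta})$ suffices to learn at that rate. Thus the degree needed to beat the Perceptron by a factor $L=\gamma^{-\delta}$ is $L^{\Theta(1)}$, with absolute constants in the exponent.

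## 1 Introduction

Let $f(\mathbf x)=\mathrm{sign}(\mathbf w\cdot\mathbf x)$, where $\mathbf w$ is an unknown unit vector. Let $\mathcal D$ be a distribution on the unit ball $\mathbf B_n$ under which $|\mathbf w\cdot\mathbf x|\ge\gamma$ always holds. In Valiant's model of *malicious noise at rate $\eta$* [19], each example is a correctly labeled draw from $\mathcal D$ with probability $1-\eta$, and is otherwise chosen by an adversary. The learner seeks a hypothesis of error at most $\varepsilon$. All halfspaces in this paper are origin-centered.

The Perceptron and smooth boosting tolerate $\eta=\Theta(\varepsilon\gamma)$ [17]. Long and Servedio [15] gained a factor $\sqrt{\log(1/\gamma)}$. They also proved that minimizing a convex proxy for the error stops working at $\Theta(\varepsilon\gamma)$, and they asked for better algorithms or for hardness results.

Their lower bound leaves a natural way forward. A convex proxy fails because a few examples with very negative margin outweigh all the others. The usual remedy in robust statistics is to give each example a variable that marks it as an outlier, and to solve a sum-of-squares (SoS) relaxation of the resulting program. We ask whether this improves the exponent of $\gamma$.

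Fix a sample $S=((\mathbf x_i,y_i))_{i\le m}$. The program has variables $\mathbf w\in\mathbf R^n$ and $o_1,\dots,o_m$, equations $o_i^2=o_i$, and inequalities

$$o_i\ge0,\quad 1-o_i\ge0,\quad 1-\|\mathbf w\|^2\ge0,\quad (1-o_i)(y_i\mathbf w\cdot\mathbf x_i-\gamma)\ge0,\quad \eta-\frac1m\sum_io_i\ge0. \tag{1}$$

It is solvable exactly when some halfspace has margin $\gamma$ on all but an $\eta$ fraction of $S$.

**Definition 1** *A* degree-$d$ solution *for $(S,\gamma,\eta)$ is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $d$ such that*

$$\tilde{\mathbf E}[1]=1,\qquad \tilde{\mathbf E}[(o_i^2-o_i)F]=0,\qquad \tilde{\mathbf E}[GF^2]\ge0$$

*whenever the argument has degree at most $d$. Here $F$ is any polynomial, and $G$ is any product, possibly empty, of left-hand sides in (1).*

Finding a degree-$d$ solution is a semidefinite program of size $(n+m)^{O(d)}$. Allowing all products $G$ only strengthens our lower bound.

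**Our results.** The main theorem says that the relaxation can be feasible at a noise rate barely above $\gamma$ when no halfspace is useful at all.

**Theorem 1** *There is a constant $C$ for which the following holds. Let $\gamma$ be sufficiently small, let $d\ge2$ be an integer, and suppose that*

$$\eta:=\gamma\,d^{3/2}\exp\!\big(C\log^{3/4}(1/\gamma)\log\log(1/\gamma)\big)\le1 .$$

*Then there is a distribution $P$ on $\mathbf B_n\times\{-1,1\}$, with $n\le\gamma^{-3/2}$, such that a sample $S$ of any size $m\ge\gamma^{-2}$ satisfies the following with probability $1-o(1)$:*

*(a) there is a degree-$d$ solution for $(S,\gamma,\eta)$;*

*(b) every halfspace, whatever its margin, misclassifies at least a $1/2-o(1)$ fraction of $S$.*

Here $o(1)$ is as $\gamma\to0$. No procedure can round every degree-$d$ solution to a halfspace with constant advantage, even with unlimited time and full access to the sample. In particular, relaxations of degree $\gamma^{-o(1)}$ guarantee noise tolerance no better than $\gamma^{1-o(1)}$.

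A short converse shows that a polynomial dependence on $d$ is unavoidable.

**Theorem 2** *Let $d\ge3$ and $\eta>0$. Any degree-$d$ solution for $(S,\gamma,\eta)$ can be rounded, with $(n+m)^{O(d)}$ arithmetic operations, to a halfspace whose error on $S$ is at most*

$$\eta\Big(1+\frac1{\gamma\sqrt{d-2}}\Big).$$

For any fixed $\varepsilon<1/2$ and noise rate $\gamma^{1-\delta}$, the degree required is therefore between $\gamma^{-2\delta/3+o(1)}$ and $O(\gamma^{-2\delta})$.

**Our approach.** We build a subspace $V$ whose coordinates form $k$ blocks of size $q$. To the relaxation, $V$ appears to contain a vector with a single $1$ in each block. In reality, any vector of $V$ with block sums $1$ is spread over about $q/k$ or more coordinates in most blocks. An example tests that a random sparse combination of coordinates is nearly zero. The apparent vector almost always passes this test, while real vectors pass about half the time.

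To obtain $V$, we place an unknown polynomial at each vertex of a locally sparse graph. The polynomials must be distinct, yet neighbors must agree to very high order at a point determined by their edge. Each step along a path leaves a little freedom, so the constraints can be met on any small part of the graph. An interpolation argument shows that they cannot be met globally, even by signed combinations of very many polynomials per vertex. We reach the exponent $1$ because the order of agreement is a $1-o(1)$ fraction of the number of free coefficients.

**Related work.** Further lower bounds for convex losses appear in [3]. Daniely, Linial and Shalev-Shwartz [6] extended such bounds to kernels and other fixed feature maps. These results do not cover programs with outlier variables.

Birnbaum and Shalev-Shwartz [4] traded running time for noise tolerance. Diakonikolas, Kane and Manurangsi [7] gave a proper $\alpha$-approximate learner whose time is exponential in $\tilde O(1/(\alpha\gamma)^2)$. Theorem 2 is an SoS counterpart of their algorithm, proved by conditioning as in [2]. For proper learners they also showed hardness of the ratio $\gamma^{-c}$, for some $c>0$, under the Sliding Scale Conjecture. Daniely [5] proved lower bounds for improper learners with a subpolynomial ratio. Li [14] studies SoS barriers for robust halfspace learning in connection with distributional assumptions. We know of no earlier SoS gap of $\gamma^{-1+o(1)}$ for the distribution-free problem.

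Several ingredients are borrowed. Signed weights on labels with consistent projections are the super-assignments of Dinur, Kindler, Raz and Safra [8]. Lemma 4 is a form of the expansion theorem of Kalev and Ta-Shma [13], which builds on [11]. Hair and Sahai [12] recently combined these two tools to prove NP-hardness for codes and lattices. Our functional follows Grigoriev, Schoenebeck and Tulsiani [10, 16, 18], and long paths in locally sparse graphs were used for integrality gaps in [1].

## 2 The basic subspace for Theorem 1

Fix $d$ and a sufficiently large integer $A$. Let $p$ be the least prime above $2^A$, so that $p<2^{A+1}$. Set

$$a=A^3,\quad s=a-A^2,\quad q=p^a,\quad \ell=A(A+1),\quad k=dp^{8\ell},\quad M=dp^{\ell},$$

$$h=\lfloor p/A^{11}\rfloor,\qquad \Delta=2ash\le 2p/A^5,\qquad K=\lfloor h^s/(pk)\rfloor .$$

We assume $K\ge1$, which implies $k\le q$. Section 3 chooses $A$ so that this holds.

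The *jet* of $f\in\mathbf F_p[X]$ at $\sigma\in\mathbf F_p$ is

$$J_\sigma f=(f(\sigma),f'(\sigma),\dots,f^{(s-1)}(\sigma)).$$

Let $Z$ be the space of polynomials of degree less than $a$. Each $J_\sigma$ maps $Z$ onto $\mathbf F_p^s$.

Take the $k$-vertex graph supplied by Lemma 3 below, whose edges $e$ have colors $\sigma(e)\in\mathbf F_p$. Assign to the vertices $v$ distinct cosets $Z_v$ of $Z$ inside the polynomials of degree less than $2a$. Let $n=kq+1$, and index the coordinates of $\mathbf R^n$ by a symbol $*$ and the elements of $\bigcup_vZ_v$. Define $V\subseteq\mathbf R^n$ by the equations

$$\sum_{f\in Z_v}u_f=u_*\qquad\text{for each vertex }v, \tag{2}$$

$$\sum_{f\in Z_v:\,J_{\sigma(e)}f=\tau}u_f=\sum_{f\in Z_{v'}:\,J_{\sigma(e)}f=\tau}u_f\qquad\text{for each edge }e=\{v,v'\}\text{ and }\tau\in\mathbf F_p^s. \tag{3}$$

This section proves two lemmas. The first says that real vectors of $V$ are spread out.

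**Lemma 1** *Let $\mathbf u\in V$ have $u_*=1$. Call $v$* concentrated *if some $T_v\subseteq Z_v$ of size at most $K$ satisfies $\sum_{f\in Z_v\setminus T_v}|u_f|\le1/4$. Then fewer than $k/A$ vertices are concentrated.*

The second says that local reasoning cannot detect this. An *assignment* is an element $z\in\prod_vZ_v$. It *satisfies* $e=\{v,v'\}$ if $J_{\sigma(e)}z_v=J_{\sigma(e)}z_{v'}$. A function of $z$ is *local* if it is a sum of functions that each depend on at most $4d$ vertices.

**Lemma 2** *There is a real linear functional $\mathcal L$ on real functions of $z$ such that $\mathcal L[1]=1$ and, for every local $F$:*

*(a) $\mathcal L[F^2]\ge0$;*

*(b) if there is an edge $e$ such that $F$ vanishes on all assignments satisfying $e$, then $\mathcal L[F]=0$.*

### 2.1 A useful graph

**Lemma 3** *There is a graph on $k$ vertices, with a proper edge coloring by $\mathbf F_p$, such that:*

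*(i) every set of at least $k/A$ vertices has a nonempty subset inducing minimum degree at least $4\Delta$;*

*(ii) every cycle has more than $\ell$ edges, and every path with $\ell$ edges has at least $A$ colors;*

*(iii) any $N\le M$ edges touch at least $(1-\frac1{6\ell})N$ vertices.*

**Proof:** Let $\phi=A^{-3}$. For each pair of vertices and each color, independently add an edge of that color with probability $\phi/k$.

If (iii) fails, some $j\le M$ vertices span at least $N_j=\lceil j(1+\frac1{6\ell})\rceil$ edges. Since $jp/k\le p^{1-7\ell}$, for a given $j$ this has probability at most

$$\Big(\frac{3k}j\Big)^j\Big(\frac{jp}k\Big)^{N_j}\le\Big(3p\,(jp/k)^{1/(6\ell)}\Big)^j\le(3p^{-1/7})^j .$$

The sum over $j$ is $o(1)$.

A set of $j\ge k/A$ vertices spans at least $jp\phi/(3A)$ edges in expectation. By a Chernoff bound, it spans fewer than $jp\phi/(4A)$ with probability $\exp(-\Omega(kp\phi/A^2))$. A union bound over $2^k$ sets shows that, with probability $1-o(1)$, no such set is deficient.

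We next count three kinds of unwanted subgraph.

- The expected number of pairs of incident edges of equal color is at most $kp\phi^2$.
- The expected number of cycles of length at most $\ell$, including pairs of parallel edges, is at most $\sum_{j\le\ell}(p\phi)^j\le k$.
- The expected number of $\ell$-edge paths with fewer than $A$ colors is at most $kp^A(A\phi)^\ell\le k$.

With probability at least $1/2$ there are at most $4kp\phi^2$ of these in all. Fix an outcome with all the properties above, and delete an edge from each unwanted subgraph. The coloring is now proper, and (ii) and (iii) hold. A set of $j\ge k/A$ vertices still spans at least

$$jp\Big(\frac1{4A^4}-\frac4{A^5}\Big)\ge4\Delta j$$

edges. Repeatedly removing vertices of degree less than $4\Delta$ cannot exhaust these edges, which gives (i). ∎

### 2.2 Two facts about jets

The first fact is essentially that of Kalev and Ta-Shma [13]. We include the proof because we need a bound for each polynomial separately.

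**Lemma 4** *Let $T$ be a set of at most $kK$ polynomials of degree less than $2a$. There are sets $\mathrm{Bad}(f)\subseteq\mathbf F_p$ for $f\in T$, each of size at most $\Delta$, such that $J_\sigma f\ne J_\sigma g$ whenever $f,g\in T$ are distinct and $\sigma\notin\mathrm{Bad}(f)\cup\mathrm{Bad}(g)$.*

**Proof:** For a polynomial $R(X,Y_0,\dots,Y_{s-1})$, write $R[f]=R(X,f,f',\dots,f^{(s-1)})$. If $R$ has individual degrees less than $h$, then $\deg R[f]<\Delta<p$ for all $f\in T$.

Since $p|T|<h^{s+1}$, some nonzero $R_0$ with individual degrees less than $h$ vanishes at every point $(\sigma,J_\sigma f)$ with $\sigma\in\mathbf F_p$ and $f\in T$. Hence $R_0[f]=0$ for all $f\in T$.

As long as $R_j$ involves a $Y$ variable, let $R_{j+1}$ be its derivative in the highest-indexed such variable. These derivatives are nonzero because $h<p$, so the sequence ends with a nonzero polynomial in $X$ alone. Let $j(f)\ge1$ be the first index with $R_{j(f)}[f]\ne0$, and let $\mathrm{Bad}(f)$ be the set of roots of that polynomial.

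Suppose $f\ne g$ have the same jet $\tau$ at a point $\sigma$ that is bad for neither. Then $j(f)$ and $j(g)$ both equal the first index $j$ with $R_j(\sigma,\tau)\ne0$. Let $Y_i$ be the highest-indexed variable of $R_{j-1}$. Changing one argument at a time gives

$$0=R_{j-1}[f]-R_{j-1}[g]=\sum_{i'\le i}C_{i'}(X)\,(f-g)^{(i')},$$

where the $C_{i'}$ are polynomials and $C_i(\sigma)=R_j(\sigma,\tau)\neq0$.

The polynomial $f-g$ vanishes at $\sigma$ to some order $\mu$ with $s\le\mu<2a<p$. Its $i'$th derivative therefore vanishes to order exactly $\mu-i'$. The term $i'=i$ has strictly smaller order than every other term, so the sum is nonzero. This is a contradiction. ∎

**Lemma 5** *A nonzero linear map $\Lambda:Z\to\mathbf F_p$ factors through $J_\sigma$ for fewer than $A$ values of $\sigma$.*

**Proof:** Apply $\Lambda$ to the coefficients of $(X-Y)^{a-1}$, viewed as a polynomial in $Y$. The result $\Lambda^*(Y)$ has degree less than $a$. It is nonzero because none of the binomial coefficients is divisible by $p$.

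If $\Lambda$ factors through $J_\sigma$, it annihilates $(X-\sigma)^{a-1-i}$ for $0\le i<a-s=A^2$. Hence $\sigma$ is a root of $\Lambda^*$ of multiplicity at least $A^2$. As $a=A^3$, there are fewer than $A$ such roots. ∎

### 2.3 Proof of Lemma 1

Suppose the lemma fails. By Lemma 3(i), some nonempty set $U$ of concentrated vertices induces a subgraph with all degrees $D_v\ge4\Delta$. By (2), the quantity $H_v=\sum_{f\in T_v}|u_f|$ is at least $3/4$ for $v\in U$.

Apply Lemma 4 to $T=\bigcup_{v\in U}T_v$, and consider the equations (3) for edges $e$ inside $U$. Call an occurrence of $u_f$ in such an equation *good* if $f\in T$ and $\sigma(e)\notin\mathrm{Bad}(f)$. The cosets $Z_v$ are disjoint, so each equation has at most one good occurrence. By the triangle inequality, the total absolute value of the good occurrences is at most that of the other occurrences.

For $v\in U$, each $f\in Z_v$ occurs $D_v$ times, with distinct colors. If $f\in T_v$, at most $\Delta$ of these occurrences fail to be good. Thus

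$$\sum_{v\in U}(D_v-\Delta)H_v\le\sum_{v\in U}\big(\Delta H_v+D_v/4\big).$$

This is impossible, since $(D_v-2\Delta)H_v\ge3D_v/8$ for every $v\in U$. ∎

### 2.4 Proof of Lemma 2

We work with complex functions. Let $\omega$ be a primitive $p$th root of unity. Fix an assignment $z^0$ and an orientation of the edges. For a tuple $\alpha=(\alpha_v)$ of linear maps $Z\to\mathbf F_p$, put

$$\chi_\alpha(z)=\omega^{\sum_v\alpha_v(z_v-z_v^0)}.$$

Write $|\cdot|$ for the number of nonzero entries of a tuple. The $\chi_\alpha$ form a basis for all functions of $z$, and those with $|\alpha|\le4d$ span the local functions.

A *flow* is a tuple $\lambda=(\lambda_e)$ of vectors in $\mathbf F_p^s$. It defines the function

$$\psi_\lambda(z)=\omega^{\sum_{e=(v,v')}\lambda_e\cdot(J_{\sigma(e)}z_v-J_{\sigma(e)}z_{v'})}=c_\lambda\,\chi_{\partial\lambda}(z).$$

Here $c_\lambda=\psi_\lambda(z^0)$. The map $(\partial\lambda)_v$ is the signed sum, over edges $e$ at $v$, of the maps $\Lambda_e=\lambda_e\cdot J_{\sigma(e)}$ on $Z$. Note that $\partial$ is linear, that $c_{\lambda+\lambda'}=c_\lambda c_{\lambda'}$, and that $\lambda_e\ne0$ implies $\Lambda_e\ne0$.

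**Claim 6** *If $|\lambda|\le M$, then $|\lambda|\le4\ell\,|\partial\lambda|$.*

**Proof:** Consider the subgraph formed by the $N=|\lambda|$ edges with $\lambda_e\ne0$, and say it has $j$ vertices. Let $B=\{v:(\partial\lambda)_v\ne0\}$. Every vertex of degree $1$ lies in $B$.

Call a vertex *ordinary* if it has degree $2$ and is not in $B$. Partition the edges into *threads* by joining the two edges at each ordinary vertex. Along a thread, $\Lambda_e$ is constant up to sign, so by Lemma 5 the thread has fewer than $A$ colors. By Lemma 3(ii), it is not a cycle and it has fewer than $\ell$ edges.

The number of threads is half the total degree of the vertices that are not ordinary. Each such vertex satisfies

$$\deg v\le3(\deg v-2)+4\cdot\mathbf 1[v\in B].$$

Summing and using Lemma 3(iii), the number of threads is at most

$$3(N-j)+2|B|\le N/(2\ell)+2|B|.$$

Hence $N\le N/2+2\ell|B|$, as required. ∎

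Call a flow *short* if $|\lambda|\le M/3$. Call $\alpha$ *derivable* if $\alpha=\partial\lambda$ for a short flow $\lambda$. Claim 6 has two consequences. First, this short flow is unique. Second, because $32\ell d\le M/3$,

$$\text{if }\lambda,\lambda'\text{ are short and }|\partial(\lambda\pm\lambda')|\le8d,\text{ then }\lambda\pm\lambda'\text{ is short.} \tag{4}$$

Define $\mathcal L[\chi_{\partial\lambda}]=1/c_\lambda$ for short $\lambda$, and $\mathcal L[\chi_\alpha]=0$ when $\alpha$ is not derivable. Then $\mathcal L[1]=1$. Also $\mathcal L[\chi_{-\alpha}]=\overline{\mathcal L[\chi_\alpha]}$, so $\mathcal L$ is real on real functions.

To prove (a), consider the tuples with $|\alpha|\le4d$, and write $\alpha\sim\alpha'$ if $\alpha-\alpha'$ is derivable. By (4) this is an equivalence relation. Choose a representative $\alpha_0$ in each class, and put $b_\alpha=\mathcal L[\chi_{\alpha-\alpha_0}]$ for $\alpha$ in that class. Again by (4), $\mathcal L[\chi_{\alpha-\alpha'}]$ equals $b_\alpha\overline{b_{\alpha'}}$ if $\alpha\sim\alpha'$, and it is zero otherwise. For a real local function $F=\sum\hat F_\alpha\chi_\alpha$ we get

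$$\mathcal L[F^2]=\sum_{\text{classes }\mathcal C}\Big|\sum_{\alpha\in\mathcal C}\hat F_\alpha b_\alpha\Big|^2\ge0 .$$

To prove (b), let $\lambda$ be supported on the edge $e$, and let $|\alpha|\le4d$. By (4), $\alpha$ is derivable if and only if $\alpha+\partial\lambda$ is, and in either case $\mathcal L[\psi_\lambda\chi_\alpha]=\mathcal L[\chi_\alpha]$. The average of $\psi_\lambda$ over all $\lambda_e\in\mathbf F_p^s$ is the indicator $I_e$ that $e$ is satisfied. Therefore $\mathcal L[F]=\mathcal L[I_eF]$ for every local $F$. Under the hypothesis of (b), $I_eF=0$. This proves Lemma 2. ∎

## 3 Proof of Theorem 1: turning the subspace into labeled examples

Put

$$\theta=\frac1{Aq\ln q},\qquad \gamma_A=\frac\theta{2\sqrt{k+1}} .$$

Then $\log_2(1/\gamma_A)=A^4+\frac12\log_2d+O(A^3)$. Given $\gamma$ and $d$, choose the largest $A$ with $\gamma_A\ge\gamma$. The hypothesis $\eta\le1$ gives $d\le\gamma^{-2/3}$, so $A=\Theta(\log^{1/4}(1/\gamma))$. By the maximality of $A$,

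$$q=2^{\pm O(A^3)}/(\gamma\sqrt d).$$

In particular $n=kq+1\le\gamma^{-4/3-o(1)}$. Since $h^s\ge q\,2^{-O(A^3\log A)}$, we also have

$$\frac{h^s}{pk}\ge\frac{2^{-O(A^3\log A)}}{\gamma d^{3/2}} .$$

If the constant $C$ is large enough, it follows that $K\ge4A^2/\eta$, and also that $\eta/k\ge\gamma$. Set $t=\lceil A^2q/K\rceil$, so that $t/q\le\eta/2$.

Let $\Pi$ be the orthogonal projection onto $V$, and let $\mathbf e_*$ and $\mathbf e_f$ denote the standard basis vectors. A draw from $P$ is generated as follows.

- Choose a uniform vertex $v$ and a uniform $t$-element subset $Q\subseteq Z_v$.
- Let $\boldsymbol\xi=t^{-1/2}\sum_{f\in Q}\pm\mathbf e_f$, with independent uniform signs.
- Choose a uniform label $y$, and let $\mathbf x=\frac y2\,\Pi(\theta\mathbf e_*+\boldsymbol\xi)$.

Clearly $\|\mathbf x\|\le(1+\theta)/2$. Write $v_i,Q_i,\boldsymbol\xi_i$ for the choices behind the $i$th example of $S$.

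### 3.1 The relaxation is feasible

For $f\in\bigcup_vZ_v$, let $N(f)$ count the examples with $f\in Q_i$. Its mean is $mt/(qk)\le\eta m/(2k)$. By a Chernoff bound and a union bound,

$$N(f)\le\eta m/k\quad\text{for all }f \tag{5}$$

except with probability $kq\,e^{-\eta m/(6k)}=o(1)$. We assume (5).

For an assignment $z$, define

$$\mathbf u(z)=\mathbf e_*+\sum_v\mathbf e_{z_v},\qquad \mathbf w(z)=\frac{\mathbf u(z)}{\sqrt{k+1}},\qquad o_i(z)=\mathbf 1[z_{v_i}\in Q_i].$$

To evaluate $\tilde{\mathbf E}$ on a polynomial, substitute these functions and apply $\mathcal L$. The first two conditions of Definition 1 are immediate.

Call a function of $z$ *positive* if it is a sum of nonnegative functions of single vertices. Call it *null* if it is a sum of terms, each of which depends on at most three vertices and vanishes whenever some particular edge is satisfied. We check that each left-hand side in (1) becomes a positive function plus a null function.

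The functions $o_i$ and $1-o_i$ are positive, and $1-\|\mathbf w\|^2$ is identically zero. The last constraint becomes $\sum_v\big(\eta/k-N(z_v)/m\big)$, which is positive by (5).

It remains to consider the margin constraints. The space $V^\perp$ is spanned by the coefficient vectors of (2) and (3). The vector $\mathbf u(z)$ always obeys (2), and it obeys (3) for each edge that $z$ satisfies. Moreover, $y_i\mathbf x_i$ differs from $\frac12(\theta\mathbf e_*+\boldsymbol\xi_i)$ by an element of $V^\perp$, and $\boldsymbol\xi_i\cdot\mathbf u(z)=0$ when $o_i(z)=0$. Therefore

$$(1-o_i)(y_i\mathbf w\cdot\mathbf x_i-\gamma)=(1-o_i)(\gamma_A-\gamma)+(\text{a null function}),$$

and the first summand is positive.

Now let $GF^2$ have degree at most $d$, and expand the at most $d$ factors of $G$. A term with a null factor is a sum of functions of at most $4d$ vertices, each vanishing whenever a particular edge is satisfied. It contributes zero by Lemma 2(b). Every other term has the form $HF^2=(\sqrt H\,F)^2$, where $H\ge0$ depends on at most $d$ vertices. Since $\sqrt H\,F$ is local, Lemma 2(a) shows that this term contributes a nonnegative amount. This proves part (a).

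### 3.2 Every halfspace is inaccurate

All examples lie in $V$, so it suffices to consider weight vectors $\mathbf u\in V$. For these,

$$2y\,\mathbf u\cdot\mathbf x=\theta u_*+\mathbf u\cdot\boldsymbol\xi .$$

The variable $\mathbf u\cdot\boldsymbol\xi$ is symmetric, and a tie is classified correctly with probability $1/2$. If $u_*\le0$, the accuracy under $P$ is therefore at most $1/2$. Otherwise we rescale so that $u_*=1$, and the accuracy is at most

$$\tfrac12+\tfrac12\Pr[\,|\mathbf u\cdot\boldsymbol\xi|\le\theta\,].$$

By Lemma 1, the chosen vertex $v$ is concentrated with probability less than $1/A$. Fix a vertex that is not concentrated, and list the numbers $|u_f|$, for $f\in Z_v$, as $\beta_1\ge\dots\ge\beta_q$. We have $\sum_{j>K}\beta_j>1/4$ and $\sum_{K<j\le q}1/j\le\ln q$. Hence there is a $j>K$ with

$$\beta_j\ge\frac1{4j\ln q}.$$

The number of the top $j$ coordinates that fall in $Q$ has mean $\mu=tj/q\ge A^2$ and variance at most $\mu$. By Chebyshev's inequality it is at least $\mu/2$, except with probability $4/A^2$. Fix a set $Q$ for which this holds.

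We use Erdős's form of the Littlewood–Offord lemma [9]: if at least $N$ terms of a randomly signed sum have magnitude at least $\beta$, then the sum lies in any given open interval of length $2\beta$ with probability at most $N^{-1/2}$. Covering $[-\theta\sqrt t,\theta\sqrt t]$ by such intervals gives

$$\Pr[\,|\mathbf u\cdot\boldsymbol\xi|\le\theta\mid v,Q\,]\le\Big(2+\frac{\theta\sqrt t}{\beta_j}\Big)\sqrt{\frac2\mu}\le\frac3A+6\theta\sqrt{jq}\,\ln q\le\frac9A .$$

Thus every halfspace has error at least $1/2-6/A$ under $P$. Halfspaces have VC dimension $n$, and $n/m\le\gamma^{1/2}$. By uniform convergence [20], with probability $1-o(1)$ every halfspace has error at least $1/2-o(1)$ on $S$. This proves part (b), and with it Theorem 1. ∎

Two simple changes connect the theorem more closely to the learning model.

*Smaller error parameters.* Append to $S$ copies of the example $(\frac\theta2\Pi\mathbf e_*,1)$, and set their outlier variables to zero. This scales the noise budget and the lower bound on the error by the same factor. So for any $\varepsilon\le1/4$, a degree-$d$ solution with budget $O(\varepsilon\eta)$ does not imply that a halfspace of error $\varepsilon$ exists.

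*A real target.* Append a coordinate $\gamma y$ to each clean example, and let the adversary supply draws from $P$ with the coordinate $-\gamma y$ instead. The last basis vector is now a $\gamma$-margin target. Our solution, extended by $w_{n+1}=0$, remains feasible. Every vector of the form $\tilde{\mathbf E}[F\mathbf w]$ ignores the last coordinate, and so has error at least $1/2-o(1)$ on the clean distribution.

## 4 Higher degree does buy some noise tolerance

We now prove Theorem 2. Put $g_i=o_i/m$ for $1\le i\le m$, and $g_0=\eta-\sum_{i\ge1}g_i$. Let $F$ be a product of at most $d-2$ of the $g_i$. The functional $H\mapsto\tilde{\mathbf E}[FH]$ is nonnegative on squares of affine functions and on $1-\|\mathbf w\|^2$. Hence $\tilde{\mathbf E}[F]=0$ implies $\tilde{\mathbf E}[F\mathbf w]=0$. If $\tilde{\mathbf E}[F]>0$, the vector

$$\mathbf w_F=\tilde{\mathbf E}[F\mathbf w]/\tilde{\mathbf E}[F]$$

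has norm at most $1$. The rounding procedure outputs the $\mathbf w_F$ that makes the fewest errors on $S$.

Let $\mu_j$ be the largest value of $\|\mathbf w_F\|^2$ over products of at most $j$ factors. These numbers lie in $[0,1]$, so some $j\le d-3$ satisfies $\mu_{j+1}-\mu_j\le1/(d-2)$. Let $F$ attain $\mu_j$, and put

$$\pi_i=\frac{\tilde{\mathbf E}[Fg_i]}{\eta\,\tilde{\mathbf E}[F]},\qquad \mathbf w_i=\mathbf w_{Fg_i},$$

taking $\mathbf w_i=\mathbf w_F$ when $\pi_i=0$. Since $\sum_{i\ge0}g_i=\eta$, the $\pi_i$ form a probability distribution and $\sum_i\pi_i\mathbf w_i=\mathbf w_F$. Consequently

$$\sum_i\pi_i\|\mathbf w_i-\mathbf w_F\|^2=\sum_i\pi_i\|\mathbf w_i\|^2-\|\mathbf w_F\|^2\le\frac1{d-2}. \tag{6}$$

For $i\ge1$, let $\rho_i=\tilde{\mathbf E}[Fo_i]/\tilde{\mathbf E}[F]=\eta m\pi_i$, which lies in $[0,1]$. Multiplying the $i$th margin constraint by $F$ gives

$$(1-\rho_i)\,y_i\mathbf x_i\cdot\mathbf w_F-\rho_i\,y_i\mathbf x_i\cdot(\mathbf w_i-\mathbf w_F)\ge\gamma(1-\rho_i).$$

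If $y_i\mathbf x_i\cdot\mathbf w_F\le0$, this implies $1\le\rho_i\big(1+\|\mathbf w_i-\mathbf w_F\|/\gamma\big)$. The error of $\mathbf w_F$ on $S$ is therefore at most

$$\eta\sum_{i\ge1}\pi_i\Big(1+\frac{\|\mathbf w_i-\mathbf w_F\|}\gamma\Big)\le\eta\Big(1+\frac1{\gamma\sqrt{d-2}}\Big),$$

by (6) and the Cauchy–Schwarz inequality. ∎

## 5 Conclusion

The noise tolerance of the degree-$d$ relaxation exceeds that of the Perceptron by a factor between about $d^{1/2}$ and $d^{3/2}\gamma^{-o(1)}$. We have not determined the exact power of $d$. The loss comes from applying Lemma 4 to all $k$ blocks at once; a version of Lemma 1 with $K=q^{1-o(1)}$ would match Theorem 2.

Our lower bound concerns rounding to a halfspace. Whether an efficient algorithm with unrestricted hypotheses can tolerate noise of rate $\varepsilon\gamma^{1-\delta}$, for some $\delta>0$, remains open.
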